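# A Short Proof for Counting Distinct Objects over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Cheema and Lin showed that, after one scan of a stream over $m$ possible objects, the number of distinct objects in a sliding window of any length can be estimated with relative error $\epsilon$ and confidence $1-\delta$ from $O(\frac1{\epsilon^2}\log\frac1\delta\log m)$ words. We give a short, self-contained proof of this theorem using a different sketch. Objects are hashed to geometric levels, and each level keeps its $k$ most recent objects. A query counts the stored records inside the window and reads that count as a floating-point number. A single first-moment bound controls the error, and pairwise independent hashing suffices. On a word RAM, the same sketch also meets the space and time bounds of their second, skyband-based technique. As in their work, the confidence is per query, for a stream and window chosen independently of the hash functions.

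## 1 Introduction

A system that monitors vehicles, network users or trading clients sees the same object many times, and usually cares only about recent observations. It must therefore count distinct objects in a window whose length may be unknown until the query arrives, without storing the stream.

Zhang, Zhang, Cheema and Lin [12] give two sketches for this problem, each with relative error $\epsilon$ and confidence $1-\delta$. The first uses $O(\frac1{\epsilon^2}\log\frac1\delta\log m)$ words, where $m$ is the domain size. Its proof assumes ideal hashing and rests on the analysis of Flajolet and Martin [8] and the central limit theorem. The second uses expected space $O(\frac1{\epsilon^2}\log\frac1\delta\log n)$ and expected query time $O(\log\frac1\delta(\log\frac1\epsilon+\log\log n))$, where $n$ is the number of distinct objects seen. It needs the accuracy theorem of [1], structural results on $k$-skybands, independence assumptions for the size bound, and a special tree for dominance counts.

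The simplest earlier route we know to the worst-case space bound is the randomized wave of Gibbons and Tirthapura [9]. It keeps samples at many rates and selects one at query time. The selection depends on the samples themselves, so the proof has to control both which sample is selected and the accuracy of every sample that might be.

We avoid the selection by adding up all the levels. Levels that are too dense are almost surely full, and levels that are too sparse are almost empty, so neither kind contributes much noise. The contributions of this paper are the following.

1. We prove the accuracy guarantee of [12] by bounding one expectation (Lemma 3). The only probabilistic input is the variance of a sum of pairwise independent indicators.
2. We obtain the space and time bounds of both sketches of [12] from one structure (Theorem 1). The estimate is a function of a record count, so the formula that decodes it also bounds the space, and a query is one rank computation per subsketch.

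Section 2 fixes the model and reviews related work. Section 3 gives the sketch and the complete proof. Section 4 concludes.

## 2 Background Information

### 2.1 Problem Statement

A stream is a sequence of elements $(x,t)$ with strictly increasing time-stamps $t$ and objects $x\in\{0,\dots,m-1\}$, where $m\ge2$. Let $n$ be the number of distinct objects seen so far. Let $n_t$ be the number of them seen at time $t$ or later.

**Problem.** Maintain a sketch in one scan so that, given any $t$ with $n_t\geq 1$, it returns $A_t$ with
$$P(|A_t-n_t|<\epsilon n_t)\ge1-\delta .$$

The stream and $t$ do not depend on the random bits of the sketch. A word can hold an object, a time-stamp, a pointer, or an integer of size $O(1/\epsilon^2)$. Arithmetic, shifts and counting leading zeros take constant time. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

### 2.2 Related Work

**Levels and time-stamps.** Geometric hash levels are due to Flajolet and Martin [8], and Datar et al. [6] noted that their bitmaps can carry time-stamps. Keeping the most recent objects of each level is the idea of the randomized wave [9]. Our storage rule is theirs, with disjoint levels in place of nested ones.

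**Selecting a level.** The wave answers from the densest sample that still covers the window. The standard analysis of such an estimator (see also [1]) fixes a reference level and shows that the search is unlikely to pass it. It then applies Chebyshev's inequality and a union bound to the levels up to that one. Bhore et al. [2] recently gave a hash-free algorithm for suffix queries, whose space grows with the logarithm of the stream length. It also selects a level, and they point out the resulting dependence as a pitfall in the analysis. Braverman et al. [3] obtain nearly optimal space in bits for a given window length, using stronger distinct-counting algorithms as components.

**Estimating from the size of a sketch.** This idea is also not new. Cohen [4, Section 8] derives an unbiased estimator from the size of an all-distances sketch. Lang's ICON estimator [10] inverts the expected number of set bits in a Flajolet–Martin sketch, with an informal error analysis. Both assume fully random hashing.

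What we add is the analysis of such an estimator for levels of capacity $k$. The function to invert is then an explicit piecewise linear logarithm, and the error is bounded by a weighted sum of deviations of the level counts. We have not found this argument in the literature.

## 3 Counting the Sketch

### 3.1 The Framework

We first describe one subsketch, with an integer parameter $k\ge1$. Put $w=\lceil\log_2m\rceil$, choose $\alpha,\beta$ independently and uniformly from $\{0,\dots,4^w-1\}$, and let
$$h(x)=\left\lfloor \big((\alpha x+\beta)\bmod 4^w\big)/2^w\right\rfloor .$$
This is Dietzfelbinger's hash function [7]. Its values are uniform $w$-bit strings and are pairwise independent. To check this, let $x-x'$ be $2^s$ times an odd number, so that $s<w$. The value $(\alpha x'+\beta)\bmod 4^w$ is uniform and independent of $\alpha$. Given that value, $(\alpha x+\beta)\bmod 4^w$ is uniform on a residue class modulo $2^s$, so its top $w$ bits are uniform.

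The *level* of $x$ is one plus the number of leading zeros of $h(x)$. Level $j$ has probability $p_j=2^{-j}$ for $1\le j\le w$, and the last level has probability $p_{w+1}=2^{-w}$. The subsketch is a set $R$ of records, initially empty.

**Algorithm 1** (arrival of $(x,t)$)
```
1: if R has a record of x, delete it;
2: insert (x, t) into R;
3: if R has k+1 records at the level of x, delete the oldest of them.
```

**Algorithm 2** (query $t$)
```
1: C ← number of records in R with time-stamp ≥ t;
2: a ← max(0, ⌊C/k⌋ − 1);
3: return A = 2^a · (C − a·k).
```

Thus the newest $2k$ records count 1 each, the next $k$ count 2 each, the next $k$ count 4 each, and so on. These are the weights of an exponential histogram [6].

**Example 1.** Let $k=2$, and let $x_1,\dots,x_6$ have levels $1,2,1,1,3,2$. Suppose that $x_1,x_2,x_3,x_4,x_5,x_1,x_6$ arrive at times $1,\dots,7$. Then level 1 holds $(x_4,4)$ and $(x_1,6)$, level 2 holds $(x_2,2)$ and $(x_6,7)$, and level 3 holds $(x_5,5)$. For $t=2$ we get $C=5$, $a=1$ and $A=6$.

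Fix $t$, and let $X_j$ be the number of distinct objects of level $j$ seen at time $t$ or later.

**Lemma 1.** *Algorithm 2 finds $C=\sum_j\min(X_j,k)$.*

**Proof.** List the objects of level $j$ seen so far by their latest time-stamps, newest first. An arrival at this level puts one object at the front and preserves the order of the others. By induction, $R$ holds exactly the first $k$ objects of the list (all of them if there are fewer), with their latest time-stamps. The objects in the window are the first $X_j$ of the list. ∎

### 3.2 Accuracy

If a window had $y$ objects and every level received exactly its expected share, the count would be
$$F(y)=\sum_{j=1}^{w+1}\min(p_jy,\,k),\qquad 0\le y\le k2^w .$$
Algorithm 2 inverts this function, which is a scaled form of Mitchell's piecewise linear logarithm [11].

**Lemma 2.** *$F$ increases strictly from $0$ to $(w+1)k$, and Algorithm 2 returns $A=F^{-1}(C)$. For $y,z\in[k,k2^w]$,*
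$$k\,|\ln(y/z)|\le|F(y)-F(z)| .$$

**Proof.** For $y\le k$ we have $F(y)=y$. Let $k2^a\le y\le k2^{a+1}$ with $0\le a<w$. The first $a$ terms of the sum equal $k$. The others equal $p_jy$, and their probabilities total $2^{-a}$. Hence
$$F(y)=ak+2^{-a}y. \tag{1}$$
This piece takes the values from $(a+1)k$ to $(a+2)k$, and solving (1) for $y$ gives the formula in Algorithm 2. Its slope is $2^{-a}\ge k/y$. Integrating the slope gives the inequality. ∎

The next lemma is the core of the proof.

**Lemma 3.** *If $n_t\le k$, then $A=n_t$. Otherwise $E\,|\ln(A/n_t)|\le 8/\sqrt k$.*

**Proof.** If $n_t\le k$, then every $X_j\le k$, so $A=C=n_t$. Now let $n_t>k$. Then $C\ge k$ by Lemma 1, and so $A\ge k$. Put $\mu_j=E X_j=p_jn_t$. For every $x\ge0$ and $\mu>0$,
$$|\min(x,k)-\min(\mu,k)|\le\min(1,k/\mu)\,|x-\mu| .$$
This is clear if $\mu\le k$ or $x\ge k$. In the remaining case $x<k<\mu$, it reads $k-x\le k-kx/\mu$, which is true. With Lemmas 1 and 2, it gives
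$$k\,|\ln(A/n_t)|\;\le\;|C-F(n_t)|\;\le\;\sum_j\min(1,k/\mu_j)\,|X_j-\mu_j| .$$
Each $X_j$ is a sum of pairwise independent indicators, so $E|X_j-\mu_j|\le\sqrt{\operatorname{Var}X_j}\le\sqrt{\mu_j}$. Therefore
$$k\,E\,|\ln(A/n_t)|\;\le\;\sum_j\min\Big(\sqrt{\mu_j},\,\frac{k}{\sqrt{\mu_j}}\Big).$$
Every term is at most $\sqrt k$. For $j\le w$ the means $\mu_j$ halve at each step. So the terms with $\mu_j>k$, and those with $\mu_j\le k$, each form a geometric progression shrinking by a factor $\sqrt2$ away from the threshold. Including level $w+1$, the sum is at most
$$\frac{2\sqrt k}{1-1/\sqrt2}+\sqrt k<8\sqrt k. \qquad ∎$$

### 3.3 Confidence, Space and Time Complexity

The full sketch consists of $l$ independent subsketches, and $A_t$ is the median of their answers. We take $k=\lceil(64/\epsilon)^2\rceil$ and let $l$ be the least odd integer that is at least $7\ln\frac1\delta$.

**Theorem 1.** *Let $0<\epsilon,\delta<1$. In the model of Section 2.1, the following hold for every stream and every $t$.*

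*(a) If $n_t\le k$, then $A_t=n_t$. Otherwise $P(|A_t-n_t|<\epsilon n_t)\ge1-\delta$.*

*(b) In the worst case, the sketch uses $O(\frac1{\epsilon^2}\log\frac1\delta\log m)$ words, including its hash functions. Each update or query takes $O(\log\frac1\delta\,(\log\frac1\epsilon+\log\log m))$ time.*

*(c) The expected maximum space, and the expected time of each operation, satisfy the same bounds with $n$ in place of $m$.*

**Proof.** *(a)* By Lemma 3 we may assume $n_t>k$. Call a subsketch *bad* if $|\ln(A/n_t)|\ge\epsilon/2$. By Lemma 3 and Markov's inequality, this has probability at most $16/(\epsilon\sqrt k)\le1/4$. Any other subsketch has $|A-n_t|<\epsilon n_t$, because $e^{\epsilon/2}-1\le\epsilon$. So the median can fail only if the number $Z$ of bad subsketches is at least $l/2$. The usual amplification gives
$$P(Z\ge l/2)\le 3^{-l/2}\,E\,3^Z\le3^{-l/2}(3/2)^l=(3/4)^{l/2}\le e^{-l/7}\le\delta .$$

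*(b)* Store $R$ in three balanced search trees with subtree sizes, keyed by object, by the pair (level, time-stamp), and by time-stamp. Such trees use linear space and support search, insertion, deletion and rank in logarithmic time [5, Chapter 14]. Algorithm 1 makes a constant number of these operations, and Algorithm 2 makes one rank query. Each therefore takes $O(\log(|R|+2))$ time. We always have $|R|\le(w+1)k$ between updates, and the median takes $O(l)$ time [5, Section 9.3].

*(c)* An update never decreases $|R|$, so it suffices to bound the current size. Apply Lemma 1 to the window containing the whole stream. For $n\ge1$, (1) gives
$$E|R|=\sum_jE\min(X_j,k)\le\sum_j\min(p_jn,k)=F(n)\le k(2+\log_2n).$$
This is the space bound. The time bound follows from $E\log(|R|+2)\le\log(E|R|+2)$. ∎

### 3.4 Remarks

**Comparison with [12].** Parts (a) and (b) imply the guarantees of their first sketch (their Theorem 1, Lemma 4 and Section 3.2), without ideal hashing and with faster operations. Parts (a) and (c) imply those of their second (their Theorems 2 and 4 and Sections 4.3–4.4), without assumptions on the distribution of the stream. The update time here is also logarithmic in the sketch size in the worst case, whereas their skyband update can be linear. We prove these guarantees for our sketch and do not reanalyse their two estimators.

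**Comparison with the wave.** The proof for the wave is itself short, and we share its storage invariant and the median step. Our proof has no reference level, no stopping event and no union bound over levels. The one added ingredient is formula (1), which also supplies the expected space. An arrival touches one level, and a query never looks at levels, so the time bounds need no separate argument about searching among them.

## 4 Conclusions

When each geometric level keeps its $k$ most recent objects, the number of records in a window is a piecewise linear logarithm of the number of distinct objects, up to an expected error of $O(\sqrt k)$. This fact yields the accuracy of both sketches in [12], and the same count yields their space and time bounds. We have not optimised the constants and make no claim about practical performance.
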